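# Latent Dimension Thresholds for Generalized Poisson Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overdispersed edge weights can be attributed either to a Generalized Poisson (GP) likelihood or to latent coordinates in a Poisson model. We ask how many coordinates it takes before no test can separate the two explanations. The benchmark is a network on $N$ nodes, observed at a fixed number of dates, with i.i.d. GP weights of fixed mean and dispersion ratio $\rho$. The competitor is the Poisson squared-distance model under an arbitrary prior, with node effects and log-intensities bounded by $\log N$. If $\rho-1=N^{-\gamma}$ and the integer $m\ge1$ satisfies $|1/\gamma-m|<1/2$, the critical ratio of dimension to network size is
$$1-\frac{2}{m+1}\sin^2\frac{\pi}{m+1}.$$
It therefore climbs an infinite staircase $0,\ 1/2,\ 3/4,\ (15+\sqrt5)/20,\ 11/12,\dots$ as overdispersion grows. For latent factor models under a similar bound the steps are $0,\ 1/2,\ 2/3,\ 3/4,\dots$. For fixed $\rho>1$, with the bound on log-intensities replaced by a third-moment bound, the critical ratio of the distance model is one.

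*Keywords:* Overdispersion, Latent Space, Total Variation, Gaussian Quadrature, Random Matrices.

## 1 Introduction

Latent space models explain the edges of a network through unobserved node coordinates (Hoff et al., 2002), and they extend to dynamic networks of counts (Sewell and Chen, 2016). Carallo, Casarin and Peruzzi (2026) replace the Poisson likelihood of these models with the Generalized Poisson (GP) distribution of Consul and Jain (1973). Their premise is that latent structure in the mean does not account for all the dispersion in the weights.

This premise must depend on the latent dimension. An overdispersed GP law is a Poisson mixture (Joe and Zhu, 2005), so a Poisson model with $N-1$ coordinates can reproduce a GP network on $N$ nodes exactly. We ask for the smallest dimension at which a Poisson model becomes statistically indistinguishable from a network with i.i.d. GP weights.

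We make three contributions, all under the size restrictions on the parameters given in Section 3. First, for overdispersion decaying as a power of $N$, we find the critical dimension of the squared-distance model up to $o(N)$. It is a step function of the exponent, and we determine it everywhere except at the jumps. Second, we obtain the corresponding step function for latent factor models. Third, for fixed overdispersion, we show that the distance model needs $N-o(N)$ dimensions.

On the network side, the closest results concern the detection of latent geometry (Bubeck et al., 2016; Liu and Rácz, 2023; Mao et al., 2026). There the positions are drawn independently from a specified law, and the known sharp thresholds are orders of magnitude attained by counting triangles. We optimize over all joint laws of the positions. Cycles of every length then matter, and the thresholds have exact constants. The confounding of a low-rank signal with an unknown noise variance was used in matrix completion by Carpentier et al. (2018).

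On the technical side, unbiased estimation of spectral moments follows Kong and Valiant (2017) and Thépaut and Verzelen (2024). It is also known that randomly rotated spectra with matching moments are hard to distinguish. Yang (2026) proves this for linear sketches, by integration by parts on the orthogonal group, and Fanizza et al. (2026) prove it for quantum states. Chen and Li (2026) compare noisy invariant ensembles with Gaussian noise under a low-degree hypothesis. Part i) of our Proposition 4 belongs to this family. Such a comparison is not enough here, because GP log-intensities are not Gaussian and their law is not rotation invariant. The additional ingredient is part ii), which lets a matrix imitate any small perturbation of itself while keeping a prescribed eigenspace.

Section 2 motivates the question. Section 3 defines the competing models and states the thresholds. Section 4 describes the test and the prior that attain them, and Section 5 discusses their scope. All proofs are in the Supplement.

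## 2 Overdispersion and Latent Heterogeneity

In the applications of Carallo et al. (2026), two latent coordinates absorb much of the estimated dispersion. The dispersion ratio falls from about $12{,}344$ to $1{,}397$ in the bike-sharing network, and from about $137$ to $15$ in the French media network. One may suspect that a few more coordinates would make the GP likelihood unnecessary. To isolate this issue, we consider a network whose dispersion comes entirely from the likelihood.

Fix $\mu>0$ and $T\ge1$. For $\rho>1$, set $\lambda=\mu\rho^{-1/2}$ and $\theta=1-\rho^{-1/2}$. Let $\mathbb P_N$ be the law of independent weights $Y_{ijt}$, $1\le i<j\le N$, $t\le T$, with
$$\mathbb P(Y=y)=\frac{\lambda(\lambda+\theta y)^{y-1}e^{-\lambda-\theta y}}{y!},\qquad y=0,1,\dots$$
Each weight has mean $\mu$ and variance $\rho\mu$. Joe and Zhu (2005) prove that, for every $\lambda>0$ and $\theta\in(0,1)$, there is a random variable $\Lambda\ge0$ such that $Y\mid\Lambda$ is Poisson with mean $\Lambda$. The coefficient of variation of $\Lambda$ is
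$$v=\sqrt{(\rho-1)/\mu}.$$
Throughout, $\xi$ and $\xi_{ij}$ denote independent standard normal variables.

**Lemma 1 (Mixing variable).**

i) *For bounded $\rho$, there are $c,C>0$ such that $\mathbb Ee^{c\Lambda}\le C$ and $\mathbb Ee^{cY}\le C$.*

ii) *As $v\to0$, the variable $U=(\Lambda/\mu-1)/v$ satisfies $\mathbb EU^r=\mathbb E\xi^r+O(v)$ for every $r\in\mathbb N$.*

iii) *For fixed $\rho$, $\Lambda>0$ almost surely and $\log\Lambda$ has moments of all orders.*

## 3 Latent Dimension Thresholds

### 3.1 Poisson latent networks

In the competing models, the $Y_{ijt}$ are conditionally independent Poisson variables with means $\mu_{ijt}$. The *distance model* $\mathcal D_d$ is the Poisson version of the class $\mathcal M_3$ of Carallo et al. (2026):
$$\log\mu_{ijt}=\alpha_i+\alpha_j+f_t-\|\mathbf x_{it}-\mathbf x_{jt}\|^2,\qquad \mathbf x_{it}\in\mathbb R^d.\tag{1}$$
The *factor model* $\mathcal F_d$ follows the eigenmodel of Hoff (2008). With $S_t$ a symmetric $d\times d$ matrix,
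$$\log\mu_{ijt}=\alpha_i+\alpha_j+f_t+\mathbf x_{it}'S_t\mathbf x_{jt}.\tag{2}$$

**Definition 1 (Admissibility).** A parameter of $\mathcal D_d$ is admissible if $|\alpha_i|\le\log N$ and $|\log\mu_{ijt}|\le\log N$ for all $i\ne j$ and all $t$. A parameter of $\mathcal F_d$ is admissible if the right side of (2) is at most $\log N$ in absolute value for all $i,j,t$, including $i=j$.

A prior $\Pi$ on admissible parameters induces a law $\mathbb Q_\Pi$ for the data. It may have any dependence across nodes and dates. For either class $\mathcal C$, define
$$\Delta_N(\mathcal C)=\inf_\Pi\,\mathrm{TV}(\mathbb P_N,\mathbb Q_\Pi).$$
If $\Delta_N\to0$, some Poisson latent model has a Bayes factor against the GP network that tends to one, and no selection criterion can separate the two. Whenever we prove $\Delta_N\to1$, we exhibit one test that is uniformly consistent against the whole class.

### 3.2 Vanishing overdispersion

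In this subsection $\rho-1=N^{-\gamma+o(1)}$ for a fixed $\gamma>0$, and $d$ depends on $N$. Let
$$c_m=1-\frac2{m+1}\sin^2\frac{\pi}{m+1},\qquad m\ge1.$$

**Proposition 1 (Distance model).** *Let $m\ge1$ be an integer.*

i) *If $(2m-1)\gamma<2$ and $\limsup d/N<c_m$, then $\Delta_N(\mathcal D_d)\to1$.*

ii) *If $(2m+1)\gamma>2$ and $\liminf d/N>c_m$, then $\Delta_N(\mathcal D_d)\to0$.*

**Proposition 2 (Factor model).** *Let $a\ge0$ be an integer.*

i) *If $2a\gamma<1$ and $\limsup d/N<a/(a+1)$, then $\Delta_N(\mathcal F_d)\to1$.*

ii) *If $2(a+1)\gamma>1$ and $\liminf d/N>a/(a+1)$, then $\Delta_N(\mathcal F_d)\to0$.*

Table 1 lists the first steps. Once $\gamma<2/3$, the distance model needs about one dimension for every two nodes, although each weight is asymptotically Poisson. Any dimension ratio above one half then remains sufficient for all $\gamma>2/5$.

| Distance model: $\gamma$ | Critical $d/N$ | Factor model: $\gamma$ | Critical $d/N$ |
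|---|---|---|---|
| $(2/3,\infty)$ | $0$ | $(1/2,\infty)$ | $0$ |
| $(2/5,2/3)$ | $1/2$ | $(1/4,1/2)$ | $1/2$ |
| $(2/7,2/5)$ | $3/4$ | $(1/6,1/4)$ | $2/3$ |
| $(2/9,2/7)$ | $(15+\sqrt5)/20$ | $(1/8,1/6)$ | $3/4$ |
| $(2/11,2/9)$ | $11/12$ | $(1/10,1/8)$ | $4/5$ |

Table 1: Critical dimension ratios when $\rho-1=N^{-\gamma+o(1)}$.

Part i) of Proposition 1 at $m$ and part ii) at $m-1$ give the amount of overdispersion that a given dimension can absorb.

**Corollary 1.** *Let $d/N\to c\in(c_{m-1},c_m)$ with $m\ge2$. Then $\Delta_N(\mathcal D_d)$ tends to $1$ if $\gamma<2/(2m-1)$ and to $0$ if $\gamma>2/(2m-1)$.*

### 3.3 Fixed overdispersion

For fixed $\rho$ we restrict the log-intensities on average. Let $\mathcal D_d^L$ be model (1) with admissibility replaced by
$$|\alpha_i|\le\log N\ \text{ for all } i,\qquad N^{-2}\sum_{i<j}|\log\mu_{ijt}|^3\le L\ \text{ for all }t.$$

**Proposition 3 (Fixed dispersion).** *Fix $\rho>1$ and $L\ge\mathbb E|\log\Lambda|^3$. If $\limsup d/N<1$, then $\Delta_N(\mathcal D_d^L)\to1$. If $d\ge N-1$, then $\Delta_N(\mathcal D^L_d)\to0$.*

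## 4 Test and Prior Construction

Write $s_j$ for the $j$-th moment of the semicircle law on $[-2,2]$, and $x\lesssim y$ if $x\le(\log N)^Cy$ for a constant $C$. We work with one date and drop the time index.

### 4.1 Spectral test

The counts reveal the spectral moments of a polynomial transform of the intensities.

**Lemma 2 (Spectral moments).** *Let $\rho$ be bounded and $k$ fixed. Let $p,q$ be polynomials of bounded degree and coefficients, with $\mathbb Eq(\Lambda)=0$. For an array of Poisson means $(\mu_{ij})$, let $M$ be the symmetric matrix with zero diagonal and $M_{ij}=q(\mu_{ij})/\sqrt N$.*

*There are an event $\mathcal A_0$, statistics $\hat F_1,\dots,\hat F_k,\hat G$, and $\ell=(\log N)^C$, none depending on the array, with two properties. First, $\mathbb P_N(\mathcal A_0)\to1$. Second, uniformly over all arrays, the probability tends to zero that $\mathcal A_0$ occurs while one of the following fails:*
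$$\|M\|_{op}\le\ell,\qquad\max_{r\le k}|\hat F_r-\operatorname{Tr}M^r|\le\ell,\qquad\Big|\hat G-\sum_{i<j}p(\mu_{ij})\Big|\le N\ell.\tag{3}$$

When $q$ approximates the centered logarithm, the GP network gives $\operatorname{Tr}M^r=Nv^r(s_r+o_P(1))$. A competitor must therefore match the semicircle moments of all orders $r<2/\gamma$. A low dimension, on the other hand, forces an atom in the spectrum. The atom lies at the left endpoint in (1) and at zero in (2). Its largest possible mass is a classical Chebyshev–Markov problem (Akhiezer, 1965), which we need in the following form.

**Lemma 3 (Extremal atoms).** *Let $\nu_N$ be probability measures on $\mathbb R$, and let $\delta>0$.*

i) *If $\nu_N$ is supported on $[y_N,\infty)$ and its first $2m-1$ moments tend to those of the semicircle law, then $\limsup\nu_N(\{y_N\})\le1-c_m$. Conversely, some probability measure with $2m+1$ atoms has moments $s_1,\dots,s_{2m}$ and mass at least $1-c_m-\delta$ at its smallest atom.*

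ii) *If the first $4a$ moments of $\nu_N$ tend to those of the semicircle law, then $\limsup\nu_N(\{0\})\le1/(a+1)$. Conversely, some probability measure with $4a+5$ atoms has moments $s_1,\dots,s_{4a+3}$ and mass at least $1/(a+1)-\delta$ at zero.*

### 4.2 Imitating prior

Let $k\ge2$. Let $\nu$ be a finitely supported probability measure with at least $k+1$ atoms and moments $s_1,\dots,s_k$, and let $x_*$ be one of its atoms. Let $A$ be an $N\times N$ diagonal matrix in which each atom $x$ appears $N\nu(\{x\})$ times, up to a rounding error of at most one. Put $W=OAO'$, with $O$ uniform on $SO(N)$.

Let $Z$ be an independent matrix from the Gaussian orthogonal ensemble, with variance $1/N$ off the diagonal and $2/N$ on it.

**Proposition 4 (Gaussian imitation).** *Fix $J\ge1$. There is $C=C(\nu,k,J)$ such that the following hold for large $N$ and all $\sigma,\eta\in(0,1]$.*

i) $\mathrm{TV}\big(\sigma W+Z,\ \sqrt{1+\sigma^2}\,Z\big)\le C(\sigma+N\sigma^{k+1})$.

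ii) *For every deterministic symmetric $B$ with $\|B\|_{op}\le1$, there is a symmetric matrix $\widetilde W$, measurable in $(W,B)$, such that $\|\widetilde W-W\|_{op}\le C\eta$, the difference $\widetilde W-W$ vanishes on the $x_*$-eigenspace of $W$, and*
$$\mathrm{TV}\big(\sigma\widetilde W+Z,\ \sigma(W+\eta B)+Z\big)\le C(\sigma+N\sigma^{k+1}+N\eta^J).$$

We split the GP log-intensities into a Gaussian part, handled by i), and a small non-Gaussian part, handled by ii). The next lemma converts Gaussian observations into counts. It corrects a signed kernel, an idea used by Lou et al. (2024).

**Lemma 4 (Poisson kernel).** *Fix $K\ge1$ and a smooth compactly supported function $\chi$, and let $f_0$ range over a bounded set. Let $\mathsf p(w)$ be the Poisson law with mean $e^{f_0+\chi(w)}$. For every $\varepsilon\in(0,1]$, some Markov kernel maps $\mathcal N(w,\varepsilon^2)$ to within $C\varepsilon^{2K}$ of $\mathsf p(w)$ in total variation, for all $w\in\mathbb R$.*

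The last lemma allows us to equalize the diagonal with $o(N)$ extra coordinates, so that the prior needs no node effects. Its proof is the node-by-node entropy argument found, for example, in Liu and Rácz (2023).

**Lemma 5 (Diagonal correction).** *Let $r\le N$ and $0\le h_i\le h$, with $Nh^2\le r\varepsilon^2/2$. Let $\mathbf n_i$ be independent and uniform on $\{\pm r^{-1/2}\}^r$, and put $G_{ij}=\sqrt{h_ih_j}\,\mathbf n_i'\mathbf n_j$. Then*
$$\mathrm{KL}\big((G_{ij}+\varepsilon\xi_{ij})_{i<j}\,\big\|\,(\varepsilon\xi_{ij})_{i<j}\big)\le2(N/r)^3(h/\varepsilon)^4.$$

## 5 Conclusion

Within the classes considered, latent coordinates can replace GP dispersion only at a high price. Fixed overdispersion requires almost one dimension per node. Vanishing overdispersion requires a fraction of the nodes that is set by the number of observable spectral moments.

The results are asymptotic and concern a homogeneous GP network observed at a fixed number of dates. The imitating prior makes the positions dependent across nodes and redraws them at each date, so a random-walk prior may need more dimensions. At the jump exponents we only place the threshold between the two adjacent steps. We do not know the thresholds when the size restrictions on the parameters are removed.

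---

# Supplementary Materials

## A Proofs of the results

We use four standard facts. The second is due to Latała (2005), and the others can be found in Anderson et al. (2010).

- **Wigner's theorem.** Let $X$ be symmetric with zero diagonal and i.i.d. centered entries above it, with variance tending to one and all moments bounded. Then $N^{-1}\operatorname{Tr}(X/\sqrt N)^r\to s_r$ in probability.
- **Norm bound.** A symmetric matrix $X$ with independent centered entries, whose fourth moments are at most $b^4$, has $\mathbb E\|X\|_{op}\le Cb\sqrt N$.
- **Hoffman–Wielandt inequality.** The Euclidean distance between the ordered spectra of two symmetric matrices is at most their Frobenius distance.
- **Poincaré inequality.** A function on $SO(N)$ that is $b$-Lipschitz in the Frobenius norm has variance at most $Cb^2/N$.

**Proof of Lemma 1.** A GP variable is the sum of a Poisson$(\lambda)$ number of independent Borel variables (Consul, 1989). Their probabilities satisfy
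$$\omega_n=\frac{(\theta n)^{n-1}e^{-\theta n}}{n!}\le(\theta e^{1-\theta})^{n-1},\qquad n\ge1.$$
Thus $\log\mathbb Ee^{z\Lambda}=\log\mathbb E(1+z)^Y=\lambda\sum_n\omega_n\{(1+z)^n-1\}$, which gives i).

The $r$-th cumulant of $\Lambda$ is $\lambda\sum_nn(n-1)\cdots(n-r+1)\omega_n=O(\theta^{r-1})$. Since $\theta=O(v^2)$, the standardized variable $U$ has cumulants $O(v^{r-2})$ for $r\ge3$. This gives ii).

By the GP generating function and analytic continuation, for all $z>0$,
$$\mathbb Ee^{-z\Lambda}=\exp\{-\lambda-(\lambda/\theta)W_0(\theta(z-1)e^{-\theta})\},$$
where $W_0$ is Lambert's function. Since $W_0(x)\sim\log x$, we obtain $\mathbb P(\Lambda\le1/z)\le e\,\mathbb Ee^{-z\Lambda}\le Cz^{-c}$. With i), this proves iii). ∎

**Proof of Lemma 2.** For a polynomial $F$ in the means, form $\hat F$ by replacing each power $\mu_{ij}^r$ with $Y_{ij}(Y_{ij}-1)\cdots(Y_{ij}-r+1)$. Expanding in the orthogonal Charlier polynomials gives
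$$\mathbb E\hat F=F,\qquad \mathbb V(\hat F)=\sum_{\mathbf n\ne0}\frac{\boldsymbol\mu^{\mathbf n}}{\mathbf n!}(\partial^{\mathbf n}F)^2,\tag{A.1}$$
where $\mathbf n$ runs over multi-indices on the edges. This defines $\hat F_r$, $\hat G$ and, entrywise, $\hat M$. Put
$$\mathcal A_0=\{\max Y_{ij}\le\log^2N,\ \|\hat M\|_{op}\le\log N\}.$$
Under $\mathbb P_N$, the entries of $\sqrt N\hat M$ are independent and centered with bounded moments. Lemma 1 and the norm bound give $\mathbb P_N(\mathcal A_0)\to1$.

Now fix an array. If some $\mu_{ij}>2\log^2N$, the probability of $\mathcal A_0$ is uniformly $o(1)$. Otherwise, the norm bound gives $\|\hat M-M\|_{op}\lesssim1$ with probability $1-o(1)$. It therefore suffices to treat arrays with $\max\mu_{ij}\lesssim1$ and $\|M\|_{op}\lesssim1$.

Regard $\operatorname{Tr}M^r$ as a function of the variables $q(\mu_{ij})$. Its derivative tensor of order $l$ is a sum of boundedly many tensors obtained, by permuting and restricting indices, from
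$$N^{-l/2}M^{n_1}\otimes\dots\otimes M^{n_l},\qquad n_1+\dots+n_l=r-l.$$
Each has Frobenius norm at most $\|M\|_{op}^{r-l}$. The map $q$ acts on each coordinate separately, with derivatives $\lesssim1$. The chain rule and (A.1) then give $\mathbb V(\hat F_r)\lesssim1$. Also $\mathbb V(\hat G)\lesssim N^2$. Chebyshev's inequality completes the proof. ∎

**Proof of Lemma 3.** The moment $s_r$ counts closed walks of length $r$ from vertex $1$ on the path $1,2,3,\dots$. For a symmetric tridiagonal matrix of size $n$ with positive off-diagonal entries, the spectral measure at the first coordinate has exactly $n$ atoms. Its moments are the corresponding weighted walk counts.

*i)* The adjacency matrix of the path on $m$ vertices matches $s_1,\dots,s_{2m-1}$. Its atoms are $\zeta_l=-2\cos(l\pi/(m+1))$, $l\le m$, and the mass at $\zeta_1$ is $1-c_m$. The bound is trivial for $m=1$. For $m\ge2$, put $p(x)=\prod_{l\ge2}(x-\zeta_l)^2$. Then
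$$\int p\,d\nu_N\to(1-c_m)p(\zeta_1),\qquad y_N\le\frac{\int xp\,d\nu_N}{\int p\,d\nu_N}\to\zeta_1.$$
Since $p$ decreases on $(-\infty,\zeta_2]$, we have $\liminf p(y_N)\ge p(\zeta_1)$. The bound follows from $\nu_N(\{y_N\})p(y_N)\le\int p\,d\nu_N$.

For the converse, take the path on $2m+1$ vertices and put $b$ in the last $m+1$ diagonal positions. Closed walks of length at most $2m$ do not use these entries. As $b\to\infty$, exactly $m+1$ eigenvalues diverge. By the Schur complement formula for the resolvent, the spectral measure converges to that of the path on $m$ vertices. Hence the mass of the smallest atom tends to $1-c_m$.

*ii)* The orthonormal polynomials $U_n$ of the semicircle law satisfy $U_{2l}(0)=(-1)^l$. The polynomial $(\sum_{l=0}^a(-1)^lU_{2l})^2$ is nonnegative, has degree $4a$, equals $(a+1)^2$ at zero, and has integral $a+1$. This gives the bound.

For the converse, take the path on $4a+5$ vertices and give weight $b$ to each edge $\{i,i+1\}$ with $i$ even and $i\ge2a+2$. Closed walks of length at most $4a+3$ avoid these edges. The null vector vanishes at even vertices, and at odd vertices its absolute values are $1$, repeated $a+1$ times, followed by $b^{-1},b^{-2},\dots$. The mass at zero therefore tends to $1/(a+1)$. ∎

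**Proof of Propositions 1 i) and 2 i).** The cases $m=1$ and $a=0$ are vacuous. Otherwise, put $k=2m-1$ or $k=4a$, respectively. Then $Nv^k$ grows as a positive power of $N$.

*Step 1: the test.* Choose $K\ge2$ with $N^2v^{2K}\to0$. Let $q_0$ be the Taylor polynomial of $\log x$ at $\mu$ of degree $K-1$. Set $\bar q=\mathbb Eq_0(\Lambda)$, and apply Lemma 2 with $q=q_0-\bar q$ and $p(x)=(x-\mu)^{2K}$.

Under $\mathbb P_N$, the means are i.i.d. copies of $\Lambda$. By Lemma 1, $q(\Lambda)/v$ has bounded moments and variance tending to one, and $\sum p(\mu_{ij})=o_P(1)$. Apply Wigner's theorem, and Lemma 2 conditionally on the means. For $\delta_N\to0$ slowly enough, the event
$$\mathcal A=\mathcal A_0\cap\{\hat G\le2N\ell\}\cap\Big\{\max_{r\le k}\big|\hat F_r/(Nv^r)-s_r\big|\le\delta_N\Big\}$$
has $\mathbb P_N(\mathcal A)\to1$.

It remains to show that the probability of $\mathcal A$ tends to zero uniformly over admissible parameters. Suppose that it stays bounded away from zero along a subsequence of parameters. By (3), along this subsequence,
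$$\|M\|_{op}\lesssim1,\qquad\sum_{i<j}(\mu_{ij}-\mu)^{2K}\lesssim N,\qquad\operatorname{Tr}M^r=Nv^r(s_r+o(1))\quad(r\le k).\tag{A.2}$$

*Step 2: the atom.* If $|\log x|\le\log N$, then $|\log x-q_0(x)|\lesssim|x-\mu|^K$. This is Taylor's theorem for $|x-\mu|\le\mu/2$ and is immediate otherwise. Thus
$$N^{-1}\sum_{i\ne j}\{\log\mu_{ij}-\bar q-q(\mu_{ij})\}^2\lesssim1.$$

In the distance model, let $X$ have rows $\mathbf x_i'$, and put $g_i=\alpha_i+(f-\bar q)/2-\|\mathbf x_i\|^2$. The quantity $g_i+g_j+2\mathbf x_i'\mathbf x_j$ equals $\log\mu_{ij}-\bar q$ for $i\ne j$, and $2\alpha_i+f-\bar q$ for $i=j$. Hence, with $y_0=(\bar q-f)/\sqrt N$,
$$M=\frac{2XX'+\mathbf g\mathbf 1'+\mathbf 1\mathbf g'}{\sqrt N}+y_0I+E,\qquad\|E\|_F\lesssim1.\tag{A.3}$$
The matrix $M-E$ has the eigenvalue $y_0$ with multiplicity at least $N-d-2$, and at most one smaller eigenvalue. Its norm is $\lesssim1$, so raising that one eigenvalue to $y_0$ changes it by $\lesssim1$.

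Let $\mathbf z$ be the spectrum of $M$. By Hoffman–Wielandt, there is a vector $\mathbf y$ with $\|\mathbf y-\mathbf z\|_2\lesssim1$ whose minimum $y_0$ is attained at least $N-d-2$ times.

In the factor model, admissibility also bounds the diagonal. So $M$ is within Frobenius distance $\lesssim1$ of a symmetric matrix of rank at most $d+2$. We obtain a vector $\mathbf y$ with $\|\mathbf y-\mathbf z\|_2\lesssim1$ and at least $N-d-2$ zero entries.

*Step 3: the moments.* We claim that $\|\mathbf z\|_k=O(N^{1/k}v)$. For even $k$ this is (A.2). In the distance model $k$ is odd. There $\|\mathbf y\|_2=O(\sqrt Nv)$ and $y_0$ has multiplicity of order $N$, so $y_0=O(v)$. The negative part of $\mathbf z$ therefore satisfies $\|\mathbf z_-\|_k=O(N^{1/k}v)$. The claim follows from $\|\mathbf z\|_k^k=\operatorname{Tr}M^k+2\|\mathbf z_-\|_k^k$.

Since $\|\mathbf y-\mathbf z\|_k=o(N^{1/k}v)$, Hölder's inequality shows that the first $k$ moments of the empirical law of $\mathbf y/v$ tend to $s_1,\dots,s_k$. Its atom has mass at least $1-(d+2)/N$, which contradicts Lemma 3. ∎

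**Proof of Proposition 4.** Fix a measurable function $\varphi$ from symmetric matrices to $[0,1]$, and put $u(H)=\mathbb E\varphi(H+Z)$. All estimates below are uniform in $\varphi$ and $B$.

*Step 1: words.* Let $\nabla$ be the gradient on symmetric matrices for the Frobenius inner product, and set $D=(2\sigma/N)\nabla$. This is a symmetric matrix of commuting differential operators.

We consider words in the letters $W,B,D$, identified up to rotation and reversal, since these operations preserve the trace. A *block* is a maximal cyclic run of the letter $W$. Fix a symmetric noncommutative polynomial $w$ in $W,B$, of bounded degree and coefficients. For a word $P$ containing $D$, define
$$\langle P\rangle=N\,\mathbb E\big[((\operatorname{Tr}P)u)(\sigma w)\big],$$
where the derivatives act only on $u$. Set $\tau(P)=0$ if $P$ contains $D$, and $\tau(P)=N^{-1}\mathbb E\operatorname{Tr}P$ otherwise. Extend both definitions linearly.

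In orthonormal coordinates, $Z$ has independent $\mathcal N(0,2/N)$ entries. Gaussian integration by parts and Bessel's inequality for Hermite polynomials give $\|\nabla^ju\|_F\le\sqrt{j!}\,(N/2)^{j/2}$. The coefficient tensor of $\operatorname{Tr}(C_1\nabla\cdots C_j\nabla)$ has norm at most $\prod\|C_l\|_F\le N^{j/2}\prod\|C_l\|_{op}$. The same bound holds for a product of two such traces. Hence, pointwise,
$$(\operatorname{Tr}P)u=O(\sigma^j),\qquad(\operatorname{Tr}P)(\operatorname{Tr}Q)u=O(\sigma^j),\tag{A.4}$$
when each displayed word contains $D$ and $j$ is the total number of letters $D$.

If $P$ contains no $D$, then $\operatorname{Tr}P$ is a Lipschitz function of the rotation with constant of order $\sqrt N$, so its variance is bounded. Write $P*Q=\tau(P)Q+\tau(Q)P$. Whenever at least one of $P,Q$ contains $D$, it follows that
$$\mathbb E\big[((\operatorname{Tr}P)(\operatorname{Tr}Q)u)(\sigma w)\big]=\langle P*Q\rangle+O(\sigma).\tag{A.5}$$

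*Step 2: integration by parts.* We derive a Schwinger–Dyson identity of the kind used by Collins et al. (2009). Write a word containing $W$ and $D$ as $gC$, where $g$ is a block. Then $C$ begins and ends with a letter other than $W$. Define
$$\Gamma=\sum_{w=w_1Ww_2}w_2Dw_1,$$
summing over the occurrences of $W$ in the monomials of $w$, with their coefficients. The matrix $\Gamma$ is symmetric.

Let $\Omega=\mathbf e_i\mathbf e_j'-\mathbf e_j\mathbf e_i'$. Under $O\mapsto e^{y\Omega}O$, a block $h$ has derivative $[\Omega,h]$ at $y=0$. By invariance of Haar measure, the derivative of $((gC)_{ij}u)(\sigma w)$ has mean zero. We sum over $i,j$ using
$$\sum_{i,j}(P\Omega Q)_{ij}=\operatorname{Tr}P\operatorname{Tr}Q-\operatorname{Tr}(P'Q).$$
There are three contributions.

- Differentiating $g$ gives $N\operatorname{Tr}(gC)-\operatorname{Tr}g\operatorname{Tr}C$.
- Differentiating another block $h$, with $C=C_1hC_2$, gives $\operatorname{Tr}(gC_1)\operatorname{Tr}(hC_2)-\operatorname{Tr}(gC_1h)\operatorname{Tr}C_2$. It also gives two single traces, which contribute $O(\sigma)$ by (A.4).
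- Differentiating the argument $\sigma w$ produces the operator $(N/2)\operatorname{Tr}([\Omega,W]\Gamma)=N[W,\Gamma]_{ji}$. Its total contribution is $N\operatorname{Tr}(gC[W,\Gamma])$.

With (A.5), we obtain
$$\langle gC\rangle=\Big\langle\tau(g)C+gC(\Gamma W-W\Gamma)+\sum_{C=C_1hC_2}\{(gC_1h)*C_2-(gC_1)*(hC_2)\}\Big\rangle+O(\sigma).\tag{A.6}$$

*Step 3: elimination of $W$.* Choose once and for all a representation $gC$ of each word containing $W$ and $D$. Use (A.6) as a rewriting rule, deleting every word with more than $k$ letters $D$. By (A.4), a deletion costs $O(N\sigma^{k+1})$.

Each new word has either more letters $D$, or equally many and fewer blocks. The rewriting therefore stops after a number of steps bounded independently of $N$. It defines a linear map $\mathcal R_w$ into the span $\mathcal V$ of words in $B,D$ having between $1$ and $k$ letters $D$. For $P$ of bounded length, $\mathcal R_wP$ has bounded degree and coefficients, and
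$$\langle P\rangle=\langle\mathcal R_wP\rangle+O(\sigma+N\sigma^{k+1}).\tag{A.7}$$
The map $\mathcal R_w$ depends on $w$ only through the coefficients of $\Gamma$, and it does so polynomially.

*Step 4: the case $w=W$.* Let $\nu_N$ be the empirical spectral law of $A$. For a polynomial $g$, define the formal power series
$$e_g(z)=\int\frac{g(x)\,d\nu_N(x)}{1-z(x-R(z))},$$
where $R$ is the unique series for which $e_1=1$. This is Voiculescu's $R$-transform. Equivalently,
$$R=\int x\,d\nu_N+\sum_{n\ge1}z^n\int(x-R)^{n+1}d\nu_N,$$
so the coefficient of $z^n$ in $R$ is a polynomial in the first $n+1$ moments.

The definition gives $(1+zR)e_g-ze_{xg}=\tau(g)$. Taking $g=1$ shows that $e_x=R$, and therefore
$$e_g=\tau(g)+z(e_{xg}-e_xe_g).\tag{A.8}$$
Let $\mathcal E$ replace each block $g$ of a word by $e_g(D)$ and then delete words with more than $k$ letters $D$. We claim that
$$\mathcal R_WP-\mathcal EP\ \text{ is a combination of words with fewer letters }B\text{ than }P.\tag{A.9}$$

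Indeed, for $w=W$ we have $\Gamma=D$, and rewriting never adds a letter $B$. By (A.8), $\mathcal E$ takes the same value on $gC$ and on $\tau(g)C+gC(DW-WD)$. In each remaining term of (A.6), both factors of $*$ contain a letter other than $W$. A factor with nonzero $\tau$ must then contain $B$, so the surviving word has lost a letter $B$. Since $\mathcal E$ is the identity on $\mathcal V$, (A.9) follows by induction along the rewriting. In particular, $\mathcal R_W=\mathcal E$ on words without $B$.

*Step 5: proof of i).* The semicircle law has $R(z)=z$. The first $k$ moments of $\nu_N$ differ from $s_1,\dots,s_k$ by $O(1/N)$. Hence the coefficients of $R(z)-z$ below order $k$ are $O(1/N)$. By (A.4), (A.7) and Step 4,
$$\langle WD\rangle-\langle D^2\rangle=O(\sigma+N\sigma^{k+1}).\tag{A.10}$$

Let $\bar Z$ be an independent copy of $Z$, and put
$$\Phi(y)=\mathbb E\varphi\big(yW+\sqrt{\sigma^2-y^2}\,\bar Z+Z\big),\qquad 0\le y\le\sigma.$$
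Form the brackets with $y$ in place of $\sigma$, and with $\mathbb E\varphi(\cdot+\sqrt{\sigma^2-y^2}\,\bar Z)$ in place of $\varphi$. The heat equation and (A.10) give
$$\Phi'(y)=\frac{\langle WD\rangle-\langle D^2\rangle}{2y}=O(1+Ny^k).$$
Integrating and taking the supremum over $\varphi$ proves i).

*Step 6: perturbations that preserve the eigenspace.* The coefficient of $z^n$ in $e_g$ is the $\nu_N$-integral of $g$ against a monic polynomial of degree $n$. Besides $x_*$, the measure $\nu_N$ has at least $k$ atoms, at fixed locations and with masses bounded below. Solving a Vandermonde system gives polynomials $g_0,\dots,g_{k-1}$, of bounded degree and coefficients, such that
$$g_n(x_*)=0,\qquad e_{g_n}(z)=z^n\pmod{z^k}.$$

Every word in $\mathcal V$ can be written as $D^{n_0}BD^{n_1}\cdots BD^{n_r}D$ with all $n_l<k$. It equals $\mathcal E(\Psi D)$ for
$$\Psi=g_{n_0}(W)Bg_{n_1}(W)\cdots Bg_{n_r}(W).$$
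Both $\Psi$ and its transpose vanish on the $x_*$-eigenspace of $W$. By (A.9) and induction on $r$, every element of $\mathcal V$ equals $\mathcal R_W(\Psi D)$ for a linear combination $\Psi$ of such products. We may take $\Psi$ symmetric, because words are identified with their reversals. If the given element has bounded degree and coefficients, so does $\Psi$.

*Step 7: proof of ii).* Consider
$$w_y=W-yB+\sum_{j=1}^Jy^j\Psi_j,$$
and write $\dot w_y$ for its derivative in $y$. By Step 3, $\mathcal R_{w_y}(\dot w_yD)$ is a polynomial in $y$ with values in $\mathcal V$. Its coefficient of $y^{j-1}$ is $j\mathcal R_W(\Psi_jD)$ plus an expression that does not involve $\Psi_j,\dots,\Psi_J$.

By Step 6, we can choose $\Psi_1,\dots,\Psi_J$ successively so that all coefficients below order $J$ vanish. These choices are measurable in $B$. Then (A.4) and (A.7) give
$$\frac d{dy}\mathbb Eu(\sigma w_y)=\tfrac12\langle\dot w_yD\rangle=O(\sigma+N\sigma^{k+1}+Ny^J).$$
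Integration over $[0,\eta]$ bounds $\mathrm{TV}(\sigma w_\eta+Z,\sigma W+Z)$. Translate both laws by $\sigma\eta B$ and set $\widetilde W=W+\sum_j\eta^j\Psi_j$. This matrix has all the stated properties. ∎

**Proof of Lemma 4.** The probabilities $\mathsf p_y(w)$ satisfy $|\mathsf p_y^{(r)}|\le C_r(1+y)^r\mathsf p_y$. For $s\ge0$, define the signed kernel
$$\mathsf k_s(z)=\sum_{l<K}\frac{(-s/2)^l}{l!}\,\mathsf p^{(2l)}(z),$$
which has total mass one. By the heat equation, the following derivative telescopes:
$$\frac{d}{ds}\mathbb E\,\mathsf k_s(w+\sqrt s\,\xi)=\frac{(-s/2)^{K-1}}{2(K-1)!}\,\mathbb E\,\mathsf p^{(2K)}(w+\sqrt s\,\xi).$$
Therefore $\|\mathbb E\,\mathsf k_{\varepsilon^2}(w+\varepsilon\xi)-\mathsf p(w)\|_1\le C\varepsilon^{2K}$.

For a small constant $c$, the entries of $\mathsf k_{\varepsilon^2}(z)$ with $(1+y)\varepsilon\le c$ are nonnegative. The others have total absolute mass at most $C\sum_y\{(1+y)\varepsilon\}^{2K}\mathsf p_y(z)\le C\varepsilon^{2K}$. The normalized positive part is the required Markov kernel. ∎

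**Proof of Lemma 5.** Apply the chain rule over the columns $j$, and use convexity to condition on $\mathbf n_1,\dots,\mathbf n_{j-1}$. Since $\mathrm{KL}\le\log(1+\chi^2)$, the conditional contribution of column $j$ is at most
$$\log\mathbb E_{\mathbf n,\tilde{\mathbf n}}\exp(\mathbf n'\Sigma\tilde{\mathbf n}),\qquad\Sigma=\frac{h_j}{\varepsilon^2}\sum_{i<j}h_i\mathbf n_i\mathbf n_i',$$
where $\mathbf n,\tilde{\mathbf n}$ are independent copies of $\mathbf n_j$.

We have $\|\Sigma\|_{op}\le r/2$. By $\cosh x\le e^{x^2/2}$, replacing the two sign vectors in turn with Gaussian vectors can only increase the expectation. It is thus at most $\det(I-\Sigma^2/r^2)^{-1/2}\le\exp(\|\Sigma\|_F^2/r^2)$. Finally, $\mathbb E\|\Sigma\|_F^2\le(h/\varepsilon)^4(N+N^2/r)$. Summing over $j$ gives the bound. ∎

**Proof of Propositions 1 ii) and 2 ii).** Put $k=2m$ or $k=4a+3$, respectively, so that $(k+1)\gamma>2$. Take $\nu$ from Lemma 3, with $x_*$ its smallest atom or zero, respectively, and with $1-\nu(\{x_*\})<\liminf d/N$.

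Choose $\delta>0$ such that $(\gamma/2-2\delta)(k+1)>1$, and set $\varepsilon=N^{-\delta}$. Then choose an even $K$ with $N^2(v^K+\varepsilon^{2K})\to0$.

*Step 1: the GP log-intensity.* Let $V$ be $\log\Lambda$ clipped to $[\log\mu-1/2,\log\mu+1/2]$, and put $f_0=\mathbb EV$. By Lemma 1, clipping occurs with probability $O(v^K)$. Moreover, $|V-\log\mu-vU|\le Cv^2U^2$. The cumulants $\kappa_r$ of $(V-f_0)/v$ therefore satisfy $\kappa_1=0$ and $\kappa_r=\mathbb 1_{\{r=2\}}+O(v)$.

Let $b=v^{1/(2K)}$. There is a centered, uniformly bounded variable $\beta$ whose cumulants of order $r\le K$ are
$$b^{-r}\{\kappa_r-(1-b^2)\mathbb 1_{\{r=2\}}\}=\mathbb 1_{\{r=2\}}+O(\sqrt v).$$
To construct it, start from the Gauss–Hermite rule with $K+1$ nodes and solve the Vandermonde system for the required moments. The weights change by $O(\sqrt v)$ and remain positive.

With $\beta$ independent of $\xi$, the variable $V^\circ=v(\sqrt{1-b^2}\,\xi+b\beta)$ has the same first $K$ moments as $V-f_0$. In Lemma 4, take $\chi(w)=w$ on $[-1,1]$. The derivatives of $\mathsf p$ are bounded in $\ell^1$, so Taylor's theorem gives
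$$\mathrm{TV}\big(\mathbb E\,\mathsf p(V^\circ),\ \mathcal{GP}(\lambda,\theta)\big)=O(v^K).\tag{A.11}$$

*Step 2: the latent matrix.* Let $B_0$ be symmetric with zero diagonal and independent copies of $\beta$ above it. By the norm bound, $\|B_0\|_{op}\le\sqrt N\log N$ with probability $1-o(1)$. Put $B=B_0/(\sqrt N\log N)$ on this event, and $B=0$ otherwise.

Apply Proposition 4 conditionally on $B$, with
$$\sigma=\frac{v\sqrt{1-b^2}}{\varepsilon^2},\qquad\eta=\frac{b\log N}{\sqrt{1-b^2}},$$
and with $J$ so large that $N\eta^J\to0$. Our choice of $\delta$ gives $N\sigma^{k+1}\to0$. Define
$$H=\varepsilon^2\sqrt N\,\sigma\widetilde W,\qquad H^\circ=v\sqrt{(1-b^2)N}\,\bar Z+vbB_0,$$
where $\bar Z$ is an independent copy of $Z$. The two parts of Proposition 4 yield
$$\mathrm{TV}\big(H+\varepsilon^2\sqrt NZ,\ H^\circ+\varepsilon^2\sqrt NZ\big)\to0.\tag{A.12}$$
Above the diagonal, the entries of $H^\circ$ are independent copies of $V^\circ$.

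Since $v=o(\varepsilon^2)$, all entries of $H^\circ$ and of $\varepsilon^2\sqrt NZ$ are $O(\varepsilon^2\sqrt{\log N})$ with probability $1-o(1)$. By (A.12), the same is true of $H$. In particular, the event $\max_{i,j}|H_{ij}|\le\varepsilon^{3/2}$ has probability $1-o(1)$.

On this event, take $G$ from Lemma 5 with $h_i=\varepsilon^{3/2}-H_{ii}$ and $r=\lceil N/\log N\rceil$, and put $H^*=H+G$, including the diagonal. Off the event, put $H^*=0$. In both cases $H^*$ has a constant diagonal and entries at most $3\varepsilon^{3/2}$ in absolute value.

*Step 3: the counts.* Conditionally on $H$, the bound in Lemma 5 is $O(\varepsilon^2\log^3N)$. Combine Pinsker's inequality with (A.12), after adding independent noise of variance $\varepsilon^2-\varepsilon^4$ to each entry. This gives
$$\mathrm{TV}\big((H^*_{ij}+\varepsilon\xi_{ij})_{i<j},\ (H^\circ_{ij}+\varepsilon\xi_{ij})_{i<j}\big)\to0.$$
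Apply the kernel of Lemma 4 to every edge, and then use (A.11). The Poisson network with $\log\mu_{ij}=f_0+H^*_{ij}$ is within $o(1)+O(N^2\varepsilon^{2K}+N^2v^K)=o(1)$ of the GP network.

*Step 4: the dimension.* The case $H^*=0$ corresponds to zero positions, so consider the main event of Step 2. Put $y_*=\varepsilon^2\sqrt N\sigma x_*$. The $x_*$-eigenspace is preserved and $G$ has rank at most $r$. For large $N$,
$$\operatorname{rank}(H^*-y_*I)\le N\{1-\nu(\{x_*\})\}+1+r\le d.$$
In the factor model $y_*=0$, and this is an admissible representation (2) with $\alpha_i=0$.

In the distance model $x_*$ is the smallest atom and $\|\widetilde W-W\|_{op}\to0$. So $x_*$ remains the smallest eigenvalue of $\widetilde W$. As $G$ is positive semidefinite, $H^*-y_*I=2XX'$ for some $X\in\mathbb R^{N\times d}$. Every row satisfies $2\|\mathbf x_i\|^2=\varepsilon^{3/2}-y_*$, and hence
$$f_0+H^*_{ij}=(f_0+\varepsilon^{3/2}-y_*)-\|\mathbf x_i-\mathbf x_j\|^2.$$
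This is an admissible representation (1) with $\alpha_i=0$. Repeating the construction independently at each date multiplies the total variation bound by at most $T$. ∎

**Proof of Proposition 3.** Suppose first that $d\ge N-1$. At each date, let $H$ have zero diagonal and independent copies of $\log\Lambda$ above it, and let $-f$ be its smallest eigenvalue. Then $H+fI=2XX'$ has rank at most $N-1$, and $H_{ij}=f-\|\mathbf x_i-\mathbf x_j\|^2$ for $i\neq j$. This reproduces $\mathbb P_N$ exactly. The third-moment restriction holds with probability $1-o(1)$ by the law of large numbers, and we condition on it.

Now let $d\le(1-\kappa)N$ with $\kappa>0$. Put $\bar q=\mathbb E\log\Lambda$ and $\varsigma^2=\mathbb V(\log\Lambda)>0$, and fix $\delta\in(0,\varsigma/2)$. Polynomials are dense in $L^2$ of the law of $\Lambda$, because $\Lambda$ has an exponential moment. We can thus choose a polynomial $q$ with
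$$\mathbb Eq(\Lambda)=0,\qquad\mathbb E\{\log\Lambda-\bar q-q(\Lambda)\}^2\le\delta^2.$$

For each $k$, apply Lemma 2 with this $q$ and with $p(x)=x,\dots,x^k$. Require that $\mathcal A_0$ occur and that the first $k$ estimated moments, both of the spectrum of $M$ and of the empirical law of the means, lie within $1/k$ of their limits under $\mathbb P_N$. Letting $k\to\infty$ slowly enough gives events $\mathcal A$ with $\mathbb P_N(\mathcal A)\to1$.

Suppose that the probability of $\mathcal A$ stays bounded away from zero along a subsequence of parameters in $\mathcal D_d^L$. By (3), the spectral law of $M$ then converges to the semicircle law of variance $\mathbb V(q(\Lambda))\ge\varsigma^2/4$. The empirical law of the means converges to the law of $\Lambda$, weakly and with all moments. Here we use that both limits are determined by their moments.

The third-moment restriction makes $\{\log\mu_{ij}-\bar q-q(\mu_{ij})\}^2$ uniformly integrable under this empirical law. The decomposition in (A.3) therefore holds with $\limsup\|E\|_F^2/N\le\delta^2$.

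By Hoffman–Wielandt and Markov's inequality, for large $N$ at least $\kappa N/2$ eigenvalues of $M$ lie within $2\delta/\sqrt\kappa$ of $y_0$. The limiting spectral density is at most $2/(\pi\varsigma)$, so
$$\frac\kappa2\le\frac{8\delta}{\pi\varsigma\sqrt\kappa}.$$
This is false once $\delta$ is small enough. For such a $\delta$, the probability of $\mathcal A$ tends to zero uniformly over $\mathcal D_d^L$. ∎
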